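# The Exact Extrapolation Error of Gaussian Kernel Ridge Regression and a Sharp Imbalance Threshold for Space Folding Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

**Background:** The gradient-free federated classifier of Kumar et al. assigns a point to the class whose Kernel Affine Hull Machine (KAHM) moves it least. Its error bound assumes that every training point is classified correctly. **Objectives:** Determine how much imbalance between classes or clients this rule can tolerate. **Methods:** A KAHM is a ratio of Gaussian kernel ridge fits of polynomials. We bound the error of such fits from below using pluripotential theory and complex interpolation of norms. **Results:** For every convex support $E$, every nonzero polynomial target and ridge parameter proportional to $1/N$, the error at $x$ is $N^{-1/2}\exp\big((V_E(x)+o(1))\log N/\log\log N\big)$ in measure. Here $V_E$ is explicit and vanishes exactly on $E$. For elliptical classes in dimension at most 20, the KAHM displacement obeys the same law. Consequently, if local sample sizes differ by a factor $\exp(2\kappa\log N/\log\log N)$, the better sampled class captures the part of the other class that lies in its own support dilated by $\cosh\kappa$. For arbitrary convex classes, any polynomial imbalance erases the less sampled class. **Conclusions:** On separable data, the allocation of samples to clients can by itself move the limiting error from $0$ to nearly $1$. A rescaling of the transmitted scalar removes the threshold whenever the exact law holds.

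## 1 Introduction

In the framework of Kumar et al. [1], each client trains a KAHM on each of its classes and reports how far that KAHM moves a query point. The server returns the class with the smallest report. Proposition 2 of [1] states an error bound of order $N^{-1/2}$. It is conditional on Assumption 2 of [1], which says that the rule makes no training errors. The method is proposed for long-tailed classes and heterogeneous clients, so it matters how far the guarantee extends without that assumption.

The rule is based on the idea that a KAHM fixes points of its own class and moves other points. We show that, in low dimension, a KAHM trained on $N$ samples moves points of any bounded region by at most $N^{-1/2+o(1)}$. The position of the point enters only through the $o(1)$ term, and we compute that term.

### 1.1 Requirements

A sharp answer needs three ingredients.

- **R1 (Lower Bound for a Fixed Target):** A KAHM fits the functions $1,x_1,\dots,x_n$. Worst-case lower bounds over a function class do not apply to these particular targets.
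- **R2 (The Algorithm as Specified):** The analysis must include the data-dependent bandwidth, the data-dependent ridge parameter and the normalization.
- **R3 (Matching Constants):** Upper and lower bounds must agree in the second-order exponent, since that exponent decides the label.

**Problem Setting and Scope.** The theorem on kernel ridge regression holds in every dimension. The KAHM results concern dimension $n\le20$, where the encoding step of [1] discards no coordinate, and a growing number of samples per KAHM. They do not cover the experiments of [1], which use high-dimensional embeddings and batches of 20 to 100 points.

### 1.2 State of the Art

#### 1.2.1 Kernel Affine Hull Machines

KAHMs were introduced in [2] and applied to collaborative learning and semantic encoding in [1, 3, 4]. The available estimate of the displacement [1, Theorem 9], quoted from [2], is an upper bound that grows with $N$. We know of no convergence rate or lower bound.

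#### 1.2.2 Gaussian Kernels and Extrapolation

The Gaussian reproducing kernel Hilbert space (RKHS) contains no nonzero polynomial [5, 6]. Recent work gives uniform upper bounds for Gaussian kernel ridge regression [7] and estimates of the conditional variance [8]. The latter is a worst-case error over the unit ball of the RKHS. Pauwels, Bach and Vert [9] connect leverage scores with Christoffel functions and obtain asymptotics for Sobolev-type kernels. Minimax rates for extrapolating analytic functions of one variable appear in [10, 11].

#### 1.2.3 Polynomials on Convex Bodies

The maximal growth of a polynomial outside a convex body is classical [12, 13], and it is described by our function $V_E$. Burns, Levenberg and Ma'u [14] describe the associated extremal function by inscribed ellipses. Bloom [15] relates leading homogeneous parts of bounded polynomials to the Robin function.

### 1.3 Research Gap

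These results suggest an upper bound involving $V_E$. They do not show that the residual of one fixed target attains it. In several variables, the residual could be extremal in some directions and exponentially smaller in others.

### 1.4 Contributions

**Exact Extrapolation Error.** Theorem 1 excludes this possibility for every polynomial target, every convex body and every density bounded below.

**The KAHM Displacement.** Theorem 2 transfers the law to the kernel smoother of [1] for all convex supports, and to the KAHM for elliptical laws. For other convex supports it gives weaker two-sided bounds for the KAHM.

**A Sharp Threshold and a Repair.** Theorem 3 computes the limiting classification error as a function of the imbalance. Proposition 1 gives a corrected score.

### 1.5 The Proposed Approach

**Step 1** identifies the residual with a polynomial of degree about $\log N/\log\log N$. **Step 2** shows that a loss of growth forces its leading terms to be small in one direction. **Step 3** bounds the leading terms of the fitted function in a dual norm. **Step 4** joins these bounds along a holomorphic curve and reaches a contradiction. **Step 5** handles sampling and normalization. **Step 6** derives the classification error.

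### 1.6 Novelty

The upper bounds follow from standard polynomial inequalities. To our knowledge, the lower bound for a fixed target, the identity (9) and the imbalance threshold are new. Lemma 4 is a quantitative relative of Bloom's theorem [15]. Lemma 5 expresses the classical fact that Hilbert space lies midway between a space and its antidual (see [16]).

### 1.7 Organization

Section 2 fixes the setting and Section 3 carries out the six steps. Section 4 gives examples and Section 5 concludes. The appendices prove the remaining lemmas.

## 2 Mathematical Prerequisites

### 2.1 Notations

- On $\mathbb C^n$, $|z|$ is the Euclidean norm and $z\cdot y=\sum_i z_iy_i$ is bilinear. We write $\|p\|_E=\sup_E|p|$.
- For a power series $u$, $u_m$ is its homogeneous part of degree $m$, and $u_{\le m}=u_0+\dots+u_m$.
- $k=k(N)$ is the largest integer with $k!\le N$. Thus $k\sim\log N/\log\log N$ and $e^{O(k)}=N^{o(1)}$.
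- $j=\lceil k/\sqrt{\log k}\rceil$ and $K=k+j$.
- $C$ denotes constants independent of $N$. Inequalities are asserted for large $N$.
- A quantity is *negligible* if it is $O(e^{-Ak})$ for every $A$. Examples are $N^{-1/4}$ and $k^{-j/2}e^{O(k)}$.

### 2.2 Definitions

A *convex body* $E\subset\mathbb R^n$ is a compact convex set with nonempty interior. Using Minkowski sums, put
$$E^{(t)}=\tfrac{t+1}2E-\tfrac{t-1}2E\quad(t\ge1),\qquad V_E(x)=\min\{v\ge0:\ x\in E^{(\cosh v)}\},$$
and $E^{(\infty)}=\mathbb R^n$. If $E$ has a centre of symmetry, $E^{(t)}$ is its dilation by $t$ about that centre. The function $V_E$ is continuous and affinely invariant, and it vanishes exactly on $E$.

A *diameter* of $E$ is a pair $(a,w)$ of real vectors such that the points $a\pm2w$ belong to $E$ and lie on two distinct parallel supporting hyperplanes.

A law on $\mathbb R^n$, $n\le20$, is *regular* if it has a density that vanishes outside a convex body $E$ and is bounded below by a positive constant on $E$. We also require $E$ to have width above $10^{-3}$ in every direction, which is the numerical cutoff in [1, Algorithm 1]. A regular law is *elliptical* if it is an affine image of a rotation invariant law, or if $n=1$.

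### 2.3 Kernel Affine Hull Machine (KAHM)

Let the rows of $\mathbf X$ be independent samples $x^1,\dots,x^N$ from a regular law, with sample covariance $\widehat{\mathbf\Sigma}$. Except with exponentially small probability, the sample has range above $10^{-3}$ in every direction. The construction of [1, Appendix A] then uses the kernel
$$\mathcal K(x,y)=\exp\big(-(x-y)^T\widehat{\mathbf\Sigma}^{-1}(x-y)/2n\big).$$
With kernel matrix $\mathbf K$, its weights are $(h^i(x))_i=(\mathbf K+\lambda\mathbf I)^{-1}(\mathcal K(x,x^i))_i$. The *smoother* and the *KAHM* are
$$\mathcal S_{\mathbf X}(x)=\sum_ih^i(x)x^i,\qquad \mathcal A_{\mathbf X}(x)=\frac{\mathcal S_{\mathbf X}(x)}{\sum_ih^i(x)}.$$
The ridge parameter satisfies
$$\lambda=\hat e+\frac{2\|\mathbf X\|_F^2}{nN},\qquad \hat e=\frac1{nN}\sum_i|x^i-\mathcal S_{\mathbf X}(x^i)|^2 .$$

The space folding measure $\mathcal T_{\mathbf X}(x)$ combines $1-e^{-|x-\mathcal A_{\mathbf X}(x)|}$ with $1/\pi$ times the angle between $x$ and $\mathcal A_{\mathbf X}(x)$. We treat their root mean square (option 1, the default in [1]) and their maximum (option 4). When $x$ is bounded away from $0$ and the displacement is small, both are within constant factors of $|x-\mathcal A_{\mathbf X}(x)|$.

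### 2.4 Distributed Data Setting

Two classes have regular laws $\mathbb P_1,\mathbb P_2$ with disjoint supports $E_1,E_2$, neither containing $0$. The Bayes error is zero.

One client holds $N$ samples of class 1. Each of $Q$ clients holds $M$ samples of class 2. All samples are independent. We let $N\to\infty$ with $1\le Q\le N$ and $N^c\le M\le N$ for some $c>0$, and assume that
$$\kappa=\lim\frac{\log(N/M)}{2k(N)}\in[0,\infty]$$
exists. The server returns the class of the client with the least score. Given the training data, $\mathrm{err}_1$ and $\mathrm{err}_2$ denote the error probabilities on the two classes.

### 2.5 Quoted Results

In F1–F3, $E$ is a convex body and $p$ is a polynomial of degree at most $m$, with $m\ge2$.

- **F1** (Siciak; see [17]). There is a continuous $W$ on $\mathbb C^n$, depending only on $E$, with $W=0$ on $E$, $W\le\log(1+|z|)+C$ and $|p(z)|\le\|p\|_Ee^{mW(z)}$. In particular, the coefficients of $p$ are at most $C^m\|p\|_E$.
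- **F2** (Markov inequality [18]). $\|\nabla p\|_E\le Cm^2\|p\|_E$. Hence $|p|\ge\|p\|_E/2$ on a subset of $E$ of volume at least $m^{-C}$, and $\|p\|_E\le m^C\|p\|_{L^2(E)}$.
- **F3** (Remez inequality [19]). For real $p$ and measurable $A\subset E$ of positive volume, $\|p\|_E\le(4n\operatorname{vol}E/\operatorname{vol}A)^m\|p\|_A$.
- **F4** ([20, Section 3.2]). Let $u_N$ be plurisubharmonic on $\mathbb C^n$ and locally uniformly bounded above. A subsequence either tends to $-\infty$ locally uniformly or converges in $L^1_{\rm loc}$ to a plurisubharmonic $u$. In the second case $\limsup\sup_Au_N\le\sup_Au$ for compact $A$.
- **F5** (Calderón; see [21, Chapter 4]). For two norms on $\mathbb C^n$, define $\|z\|_\theta$ as the infimum of $\sup_t\max(\|\Phi(it)\|_0,\|\Phi(1+it)\|_1)$. The infimum runs over bounded continuous $\Phi$ on $0\le\Re s\le1$, holomorphic inside, with $\Phi(\theta)=z$. This construction commutes isometrically with duality. If the two norms agree within a factor $e^b$, then $\|\cdot\|_\theta$ is within $e^{b\theta}$ of $\|\cdot\|_0$ and within $e^{b(1-\theta)}$ of $\|\cdot\|_1$.

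## 3 From Extrapolation Error to the Imbalance Threshold

In Steps 1–4, $n$ is arbitrary and $\nu$ is a probability measure on a convex body $E$, with density bounded below by a positive constant. Fix $\lambda_0>0$ and put $\tau=\lambda_0/N$. Let $\mathcal H$ be the RKHS of $e^{-|z-y|^2/2}$. For a real polynomial $f$, let
$$\mathsf Sf=\operatorname*{argmin}_{u\in\mathcal H}\ \int(f-u)^2\,d\nu+\tau\|u\|_{\mathcal H}^2 .$$

### 3.1 Step 1: The Residual as a Polynomial

Let $\mathcal F$ be the Fock space of series $u=\sum u_\alpha z^\alpha$ with $\|u\|^2=\sum\alpha!|u_\alpha|^2<\infty$. Multiplication by $e^{-z\cdot z/2}$ maps its real elements isometrically onto $\mathcal H$ [5]. In $\mathcal F$, $\partial_i$ is adjoint to multiplication by $z_i$, and
$$|u_m(z)|\le\|u_m\|\,|z|^m/\sqrt{m!},\qquad\|z_iu_m\|\le\sqrt{m+1}\,\|u_m\|.\tag1$$
Put
$$d\omega=e^{-|z|^2}d\nu,\qquad F=fe^{z\cdot z/2},\qquad g=(\mathsf Sf)e^{z\cdot z/2},\qquad r=F-g .$$
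Then $g$ minimizes $\|F-g\|_\omega^2+\tau\|g\|^2$, where $\|\cdot\|_\omega$ is the $L^2(\omega)$ norm. With both real inner products extended bilinearly, the normal equation is
$$\langle r,u\rangle_\omega=\tau\langle g,u\rangle\qquad(u\in\mathcal F).\tag2$$
Taking $u(y)=(\xi\cdot y)^m$ gives
$$\tau\,m!\,g_m(\xi)=\int(\xi\cdot y)^mr(y)\,d\omega(y).\tag3$$

**Lemma 1 (Polynomial Reduction).**

(i) $\|r\|_\omega\le\sqrt\tau k^C$, $\|g\|\le k^C$ and $\|r_m\|\le(k+m)^C$.

(ii) The polynomial $p_N=\tau^{-1/2}r_{\le K}$ differs negligibly from $\tau^{-1/2}r$ on compact subsets of $\mathbb C^n$, and $\|p_N\|_E\le k^C$.

(iii) Uniformly over polynomials $q$ with $\deg q\le k-j+1$ and $\|q\|_E\le1$, the quantity $\tau^{-1/2}\langle r,q\rangle_\omega$ is negligible.

*Proof.* In the orthonormal basis $z^\alpha/\sqrt{\alpha!}$, the coefficients of $e^{z\cdot z/2}$ are at most $1$. By (1), $\|F_m\|\le(m+2)^C$. The competitor $F_{\le2k}$ has norm at most $k^C$ and squared error at most $e^{O(k)}/(2k)!\le\tau$. This proves (i).

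By (i) and (1), the tail in (ii) is at most $e^{O(k)}/\sqrt{\tau K!}$, and $\tau K!\ge\lambda_0k^{j-1}$. The bound on $\|p_N\|_E$ follows from F2.

In (iii), F1 gives $\|q\|\le e^{O(k)}\sqrt{(k-j+1)!}$. Now use (2) and $\tau(k-j+1)!\le\lambda_0(k-j)^{1-j}$. ∎

### 3.2 Step 2: Consequences of a Loss of Growth

In this step, $p_N$ is any sequence of polynomials with $\deg p_N\le K$ and $\|p_N\|_E\le k^C$.

**Lemma 2 (Dichotomy).** On $\mathbb R^n$ we have $|p_N|\le k^Ce^{KV_E}$. Suppose that $k^{-1}\log|p_N|$ does not converge to $V_E$ locally in measure. Then there are a diameter $(a,w)$, a number $\delta>0$ and a subsequence along which
$$|p_N|\le2^Ke^{-\delta k}\quad\text{within distance }\delta\text{ of }\ \Gamma=\{a+w(\zeta+\zeta^{-1}):|\zeta|=2\}.\tag4$$

The proof is in Appendix A. To state its effect on leading terms, define
$$B=\{c\in\mathbb C^n:\ \text{for some }a\in\mathbb R^n,\ \ a+c\zeta+\overline{c\zeta}\in E\ \text{ whenever }|\zeta|=1\}.$$
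We call such an $a$ a *centre* for $c$. The set $B$ is the unit ball of a complex norm $\|\cdot\|_B$ that is invariant under conjugation. Every diameter has $\|w\|_B=1$, because no longer parallel segment fits between its two supporting hyperplanes.

**Lemma 3 (Leading Terms of the Residual).** Uniformly for $k-j\le m\le K$, we have $\sup_B|p_{N,m}|\le e^{o(k)}$. If (4) holds, there is $\delta_1>0$ such that $|p_{N,m}(c)|\le e^{-\delta_1k}$ for $|c-w|\le\delta_1$.

The proof is in Appendix B.

### 3.3 Step 3: A Dual Bound for the Fitted Function

Let $B^\circ=\{\xi:|\xi\cdot c|\le1\text{ for all }c\in B\}$.

**Lemma 4 (Leading Terms of the Fit).** Uniformly for $k-j\le m\le K$, we have $\sqrt\tau\,m!\sup_{B^\circ}|g_m|\le e^{o(k)}$.

The proof, in Appendix C, replaces $(\xi\cdot y)^m$ in (3) by a polynomial that has the same leading terms and is of size $e^{o(k)}$ on $E$.

### 3.4 Step 4: The Exact Extrapolation Error

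Fix $b$ with $e^{-b}|z|\le\|z\|_B\le e^b|z|$. The next lemma gives a holomorphic curve that runs from $B^\circ$ to $B$ through a real unit vector.

**Lemma 5 (Connecting Curve).** Let $w$ be real with $\|w\|_B=1$, and let $0<\theta<1$. There is a holomorphic $\Phi:\{|\Re s|<1\}\to\mathbb C^n$, real on the real axis, such that:

(i) $|\Phi(s)|\le e^{b|\Re s|}$ and $|\Phi(0)|=1$;

(ii) $\|\Phi(s)\|_B\le e^{b(1-\Re s)}$ for $\Re s>0$, and $\|\Phi(s)\|_{B^\circ}\le e^{b(1+\Re s)}$ for $\Re s<0$;

(iii) $\Phi(\theta)=\varrho w$ with $\varrho>0$ and $|\log\varrho|\le b(1-\theta)$.

The proof is in Appendix D.

**Theorem 1 (Exact Error of Gaussian Kernel Ridge Regression).** For every nonzero real polynomial $f$,
$$\frac1k\log\Big(\sqrt N\,|f(x)-\mathsf Sf(x)|\Big)\longrightarrow V_E(x)$$
locally in Lebesgue measure on $\mathbb R^n$. The left side is at most $V_E(x)+o(1)$ locally uniformly.

*Proof.* Translate coordinates so that $f(0)\neq0$. Since $f-\mathsf Sf=re^{-|x|^2/2}$, Lemma 1(ii) reduces both claims to the corresponding claims for $k^{-1}\log|p_N|$. Lemma 2 gives the upper bound.

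Suppose that convergence fails. Take $w$, $\delta_1$ and the subsequence from Lemmas 2 and 3. We will find a Taylor coefficient of $F$ to which both $r$ and $g$ contribute exponentially little.

**Part 1: Choice of a direction.** By Lemma 5(iii), we can fix $\theta$ near $1$ and a closed disc $U\subset\{0<\Re s<1\}$ centred at $\theta$ on which
$$|\Phi(s)-w|\le\delta_1,\qquad(b+1)(1-\Re s)\le\delta_1/2 .$$
Put $v=\Phi(0)$, $\beta=v\cdot\Phi'(0)$ and $\widetilde\Phi(s)=e^{-\beta s}\Phi(s)$. Lemma 5(i) gives $|\beta|\le b$. The vector $\widetilde\Phi'(0)$ is real and orthogonal to $v$, so
$$|\widetilde\Phi(s)|\le1+C|s|^2\quad\text{near }0.\tag5$$

Let $H$ be the harmonic measure of $\partial U$ in $\{0<\Re s<1\}\setminus U$. It is positive inside and zero on the imaginary axis. By Hopf's lemma there is $\varepsilon\in(0,1)$ with
$$\tfrac12\delta_1H(s)\ge2\varepsilon\,\Re s\quad\text{for }s\text{ near }0,\ \Re s\ge0.\tag6$$
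None of these choices depends on $N$.

**Part 2: Choice of a degree.** The polynomial $t\mapsto f(tv)$ is nonzero. Let $l$ be its degree. Put $\sigma=\beta+\varepsilon$ and choose an integer
$$m=k+2\sigma k/\log k+O(1),\qquad m\equiv l\pmod 2.$$
Then $k-j\le m\le K$ and $\sqrt{\tau m!}=e^{\sigma k+o(k)}$.

Set $R=\sqrt{m!}\,r_m$ and $G=\sqrt{m!}\,g_m$. By (1) and Lemmas 1, 3 and 4,
$$|R(z)|,\ |G(z)|\le k^C|z|^m,\qquad\sup_B|R|\le e^{\sigma k+o(k)},\qquad\sup_{B^\circ}|G|\le e^{-\sigma k+o(k)},\tag7$$
and $|R|\le e^{(\sigma-\delta_1)k+o(k)}$ on $\Phi(U)$.

**Part 3: Both contributions are small.** The functions
$$\varphi_R=k^{-1}\log|R\circ\widetilde\Phi|,\qquad\varphi_G=k^{-1}\log|G\circ\widetilde\Phi|$$
are subharmonic (or identically $-\infty$) and bounded above. By (7), both are at most $o(1)$ on the imaginary axis.

As $\Re s\to-1$, Lemma 5(ii) gives $\limsup\varphi_G\le\beta-\sigma+o(1)=-\varepsilon+o(1)$. The three lines theorem yields
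$$\varphi_G(s)\le-\varepsilon|\Re s|+o(1)\qquad(\Re s\le0).$$

The function $\varphi_R-\varepsilon\Re s$ has boundary values at most $o(1)$ on both sides of the strip $0<\Re s<1$. On $U$ it is at most
$$\sigma(1-\Re s)-\delta_1+o(1)\le-\delta_1/2+o(1).$$
By the maximum principle it is at most $-\delta_1H/2+o(1)$ outside $U$. So (6) yields
$$\varphi_R(s)\le-\varepsilon\,\Re s+o(1)\qquad(s\text{ near }0,\ \Re s\ge0).$$

By (5) and (7), both functions are at most $C|s|^2+o(1)$ in a full neighbourhood of $0$. The mean of each over a small circle $|s|=\rho$ is therefore at most $C\rho^2-\varepsilon\rho/\pi+o(1)$. Fix $\rho$ with $C\rho<\varepsilon/\pi$. The sub-mean inequality shows that $R(v)$ and $G(v)$ are exponentially small in $k$.

**Part 4: Their sum is not small.** We have $R(v)+G(v)=\sqrt{m!}\,F_m(v)$, and $F_m(v)$ is the coefficient of $t^m$ in $f(tv)e^{t^2/2}$. Write $m-l=2i$, and let $c\neq0$ be the leading coefficient of $f(tv)$. Then
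$$F_m(v)=\frac{c+O(1/m)}{2^i\,i!}.$$
Since $\sqrt{(2i)!}/(2^ii!)\ge(2i+1)^{-1/2}$, we get $|R(v)+G(v)|\ge m^{-1/2}/C$. This contradicts Part 3. ∎

### 3.5 Step 5: The Displacement of a KAHM

Let $x$ have a regular law with covariance $\mathbf\Sigma$. Use coordinates $z=(n\mathbf\Sigma)^{-1/2}(x-x_0)$, with any fixed origin $x_0$. Let $\nu$ be the law of $z$ and put $\lambda_0=2\mathbb E|x|^2/n$. We denote the support by $E$ in both coordinate systems. Write $\widehat{\mathsf S}f=\sum_ih^if(x^i)$.

**Lemma 6 (Sampling Error).** Fix a polynomial $f$ and a bounded set $Z$. With probability at least $1-\exp(-N^{0.15})$, we have $\sup_Z|\widehat{\mathsf S}f-\mathsf Sf|\le N^{-0.8}$.

The proof is in Appendix E.

**Definition 1 (Profile).** A random function $d_N$ has the deterministic *profile* $\mathcal E_N\ge0$ if, for each bounded $Z$, the bound $\sup_Z|\sqrt Nd_N-\mathcal E_N|\le N^{-1/4}$ holds with probability at least $1-\exp(-N^{0.1})$.

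Let $r^0,g^0$ belong to the target $1$, and let $r^i,g^i$ belong to the target $z_i$. The numerator of the KAHM displacement corresponds to the vector field
$$\Delta^i=r^i-z_ir^0=z_ig^0-g^i\qquad(1\le i\le n).\tag8$$
The two residuals in (8) could cancel. The next lemma limits this.

**Lemma 7 (No Global Cancellation).** $\|\Delta^1\|_E\ge\sqrt\tau\,k^{-C}$.

*Proof.* Abbreviate $\Delta^1,r^0,g^0,z_1,\partial_1$ to $\Delta,r,g,z,\partial$. By (3), the parts of degree $m$ of $g$ and $g^1$ have norm at most $\tau^{-1}C^m/\sqrt{m!}$. Their derivatives and polynomial multiples therefore lie in $\mathcal F$.

The operator $z-\partial$ annihilates $g+r$. Put $\psi=(z-\partial)g=(\partial-z)r$. By (2),
$$\langle\Delta,\psi\rangle_\omega=\tau\langle g^1,\psi\rangle-\tau\langle g,z\psi\rangle=\tau\langle\psi-\Delta,\psi\rangle .$$
Also $\tau\langle\Delta,\psi\rangle=\tau\langle(\partial-z)\Delta,g\rangle=\langle(\partial-z)\Delta,r\rangle_\omega$. Adding the two identities gives
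$$\tau\|\psi\|^2=\langle\Delta,(\partial-z)r\rangle_\omega+\langle(\partial-z)\Delta,r\rangle_\omega.\tag9$$
By Lemma 1(ii) and Cauchy's estimates, $r/\sqrt\tau$ and $\Delta/\sqrt\tau$ are negligibly close in $C^1(E)$ to polynomials of degree at most $K+1$. So F2 and (9) give
$$\|\psi\|^2\le k^C\|\Delta\|_E/\sqrt\tau+\text{negligible}.$$

It remains to bound $\|\psi\|$ from below. The relation $\partial z-z\partial=1$ gives
$$\|g\|^2=\|zg\|^2-\|\partial g\|^2=\langle\psi,(z+\partial)g\rangle\le2\|\psi\|\,\|zg\|.$$
Here $\|g\|\ge\|g\|_\omega\ge1/2$. Moreover $\|zg\|^2\le\sum_m(m+1)\|g_m\|^2\le k^C$, since the terms with $m>3k$ sum to $o(1)$. Hence $\|\psi\|\ge k^{-C}$. ∎

**Theorem 2 (Displacement Law).** For a regular law, each of $|x-\mathcal S_{\mathbf X}(x)|$ and $|x-\mathcal A_{\mathbf X}(x)|$ has a profile with $\mathcal E_N\le e^{kV_E+o(k)}$ locally uniformly. Moreover:

(a) $k^{-1}\log\mathcal E_N\to V_E$ locally in measure. This holds for the smoother under every regular law, and for the KAHM under every elliptical law.

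(b) For the KAHM under every regular law, $\mathcal E_N\ge k^{-C}$ on a subset of $E$ of volume at least $k^{-C}$. For each bounded $Z$ and $\eta>0$, there is $C_\eta$ such that $\mathcal E_N\ge e^{-C_\eta k}$ on $Z$ outside a set of volume at most $\eta$.

*Proof.* For the smoother, apply Lemma 6 and Theorem 1 to the coordinate functions.

For the KAHM, let $\hat r_f=f-\widehat{\mathsf S}f$. Then
$$x-\mathcal A_{\mathbf X}(x)=\frac{\hat r_{\rm id}(x)-x\,\hat r_1(x)}{1-\hat r_1(x)} .$$
By Lemma 6 and Theorem 1, the denominator is $1+O(N^{-0.4})$ on $Z$. A profile is therefore
$$\mathcal E_N=\sqrt Ne^{-|z|^2/2}\,\big|(n\mathbf\Sigma)^{1/2}\Delta(z)\big|,$$
and it satisfies the upper bound.

Let $p_N=\tau^{-1/2}\Delta^1_{\le K}$. As in Lemma 1(ii), it differs negligibly from $\tau^{-1/2}\Delta^1$. Lemma 7 gives $k^{-C}\le\|p_N\|_E\le k^C$. Part (b) follows from F2, and from F3 on a ball containing $Z\cup E$.

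Now let the law be elliptical. Choose $x_0$ so that $E$ is a ball of radius $\rho$ about $z=0$. Put $\pi_N(t)=p_N(t,0,\dots,0)$. If $n\ge2$, symmetry shows that $\pi_N$ is odd and that
$$\Delta(z)=\Delta^1(|z|,0,\dots,0)\,z/|z| .$$
In all cases it suffices to prove that $k^{-1}\log|\pi_N|\to V_{[-\rho,\rho]}$ locally in measure.

Suppose not, and apply Lemma 2 in dimension one. Cauchy's estimate for $\pi_N(\rho(\zeta+\zeta^{-1})/2)$ on $|\zeta|=2$ bounds the Chebyshev coefficient of index $m$ by $2^{K-m+1}e^{-\delta k}$. So on $[-\rho,\rho]$, $\pi_N$ is within $e^{-\delta k/2}$ of its Chebyshev partial sum $q$ of degree at most $k-j$.

Put $\tilde q=q$ if $n=1$, and $\tilde q(z)=q(|z|)z_1/|z|$ otherwise. This is a polynomial of degree at most $k-j$, since $q$ is odd in the second case. It satisfies $\|\tau^{-1/2}\Delta^1-\tilde q\|_E\le2e^{-\delta k/2}$. By (8) and Lemma 1(iii), $\tau^{-1/2}\langle\Delta^1,\tilde q\rangle_\omega$ is negligible. Hence $\|p_N\|_\omega^2\le k^Ce^{-\delta k/2}$. By F2, this contradicts $\|p_N\|_E\ge k^{-C}$. ∎

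### 3.6 Step 6: The Federated Classifier

**Theorem 3 (Imbalance Threshold).** In the setting of Section 2.4, with the space folding measure as score, the following hold. Limits are in probability.

(a) If both laws are elliptical, then
$$\mathrm{err}_1\to0,\qquad\mathrm{err}_2\to\mathbb P_2\big(E_1^{(\cosh\kappa)}\big).$$
If the score is replaced by $|x-\mathcal S_{\mathbf X}(x)|$, the same limits hold for all regular laws.

(b) For all regular laws, $\kappa=\infty$ implies $\mathrm{err}_1\to0$ and $\mathrm{err}_2\to1$.

(c) For all regular laws, suppose $\kappa>\max_{E_2}V_{E_1}$. With probability tending to one, $\mathrm{err}_2\ge(\log N)^{-C}$ and some training point is misclassified.

*Proof.* The $Q$ clients of class 2 share one profile, and $Q\exp(-M^{0.1})\to0$. So we may assume that Definition 1 holds for all clients on $E_1\cup E_2$. The additive errors $N^{-1/4}$ and $M^{-1/4}$ are negligible. All displacements tend to zero uniformly, so the scores are within constant factors of them. Let $T_1$ be the score of class 1 and $T_2$ the least score of class 2.

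Suppose $\kappa=\infty$. Outside a set of arbitrarily small volume, Theorem 2 gives $T_1/T_2\le\sqrt{M/N}\,e^{O(k)}\to0$. This proves (b), and (a) for $\kappa=\infty$.

Suppose $\kappa<\infty$. Then $k(M)/k(N)\to1$. Under either hypothesis of (a), Theorem 2(a) gives
$$k^{-1}\log(T_1/T_2)\to V_{E_1}-V_{E_2}-\kappa\quad\text{in measure on }E_1\cup E_2 .$$
On $E_1$ this limit is negative. On $E_2$ it equals $V_{E_1}-\kappa$, which vanishes there only on the null set $\partial E_1^{(\cosh\kappa)}$. This proves (a).

For (c), Theorem 2(b) gives a deterministic subset of $E_2$, of probability at least $k^{-C}$, on which
$$T_1/T_2\le\sqrt{M/N}\,\exp\big(k\max_{E_2}V_{E_1}+o(k)\big)\to0 .$$
It contains a training point with probability at least $1-\exp(-Mk^{-C})$. ∎

**Remark 1 (Comparison with the Existing Guarantee).** Above the threshold in (c), Assumption 2 of [1] fails with probability tending to one, although the classes are separated by a positive margin. No polynomially decaying error bound holds there. That assumption therefore cannot be dropped from [1, Proposition 2] or replaced by separability.

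**Proposition 1 (A Corrected Score).** Let a client with $N'$ samples report
$$\frac{\log\big(\sqrt{N'}\,d(x)\big)}{k(N')}.$$
Take $d(x)=|x-\mathcal S_{\mathbf X}(x)|$ for regular laws, or $d(x)=|x-\mathcal A_{\mathbf X}(x)|$ for elliptical laws. Then $\mathrm{err}_1,\mathrm{err}_2\to0$ in probability for every $\kappa\in[0,\infty]$.

*Proof.* By Theorem 2(a) and the same union bound, the least reports of the two classes converge in measure to $V_{E_1}$ and $V_{E_2}$. Each limit is zero on its own support and positive on the other. ∎

## 4 Examples

Let $\mathbb P_1$ and $\mathbb P_2$ be uniform on $[1,3]$ and $[4,6]$.

**Q1 (How much class imbalance is tolerated?)** Take $Q=1$ and $N/M\sim\exp(\gamma\log N/\log\log N)$. Theorem 3(a) gives
$$\mathrm{err}_2\to\min\Big(1,\ \max\Big(0,\ \frac{\cosh(\gamma/2)-2}2\Big)\Big).$$
The limit is $0$ for $\gamma\le2\operatorname{arcosh}2\approx2.63$ and $1$ for $\gamma\ge2\operatorname{arcosh}4\approx4.13$.

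**Q2 (Can the partition alone cause failure?)** Fix an integer $J$. Give the classes priors $1/(J+1)$ and $J/(J+1)$, and sample sizes $N$ and $JN$.

If each class is held by one client, the overall error tends to $0$. This is Theorem 3(a) with the roles of the classes exchanged and $\kappa=0$.

Now let $N=M\lceil\exp(5\log M/\log\log M)\rceil$, and divide the same class 2 samples evenly among $Q=JN/M=N^{o(1)}$ clients. Then $\kappa=5/2$, and the overall error tends to $J/(J+1)$. With the score of Proposition 1, it tends to $0$ under both partitions.

## 5 Conclusion

Gaussian kernel ridge regression extrapolates every nonzero polynomial from a convex body with error $N^{-1/2}e^{(V_E+o(1))k(N)}$. The sample size determines the leading factor, and the position of the point determines a subpolynomial correction. A classifier that compares such errors across clients can therefore tolerate only subpolynomial differences in local sample size, unless it corrects for them.

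One case remains open. For non-elliptical laws, we have not excluded local cancellation between the two terms of (8). For the normalized KAHM under such laws, we prove the failure statements in Theorem 3(b) and (c), but not the exact limiting error.

## Appendix A. Proof of Lemma 2

**Diameters through a point.** We use the classical fact that each $x\notin\partial E$ has the form $a+w(\zeta+\zeta^{-1})$, for a diameter $(a,w)$ and $|\zeta|=e^{V_E(x)}$. Here is a proof.

If $x\notin E$, put $t=\cosh V_E(x)$. Then $x=\frac{t+1}2y-\frac{t-1}2y'$ with $y,y'\in E$, and $x\in\partial E^{(t)}$. A functional supporting $E^{(t)}$ at $x$ is maximized over $E$ at $y$ and minimized at $y'$.

If $x$ is interior, take the largest $t$ with $x-t(E-x)\subset E$. Some $y=x-t(y'-x)$ with $y'\in E$ lies on $\partial E$. A functional supporting $E$ at $y$ is minimized at $y'$, and $x\in[y,y']$.

In both cases take $a=(y+y')/2$ and $w=(y-y')/4$. The maximum principle for $\zeta^{-K}p_N(a+w(\zeta+\zeta^{-1}))$ on $|\zeta|\ge1$ now gives the upper bound.

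**A limit function.** Put $u_N=k^{-1}\log|p_N|$. Choose a real cube $Z$ and a subsequence along which $u_N$ stays away from $V_E$ in measure on $Z$. By F1, F4 applies. If $u_N\to-\infty$ locally uniformly along a further subsequence, any diameter satisfies (4). Otherwise we may assume that $u_N\to u$ in $L^1_{\rm loc}(\mathbb C^n)$, with $u$ plurisubharmonic and $u\le W$.

We claim that $u(x)<V_E(x)$ for some $x\in Z\setminus\partial E$. For a bounded interval $I$, the quantity
$$\chi(\epsilon)=\sup_{c\in\mathbb C,\ |h|\le\epsilon}\int_I\big|\log|t+h-c|-\log|t-c|\big|\,dt$$
tends to $0$ with $\epsilon$. Factoring $p_N$ in one variable at a time gives
$$\int_Z|u_N(x+h)-u_N(x)|\,dx\le C\chi(\epsilon)\qquad(h\in\mathbb C^n,\ |h|\le\epsilon).$$
The averages of $u_N$ over complex balls of radius $\epsilon$ converge uniformly on $Z$ to those of $u$, which are at least $u$. If $u\ge V_E$ almost everywhere on $Z$, it follows that $\limsup\int_Z(V_E-u_N)_+\le C\chi(\epsilon)$ for every $\epsilon$. With the upper bound, this gives $u_N\to V_E$ in $L^1(Z)$, a contradiction.

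**Propagation.** Take a diameter through this $x$, and consider
$$t\mapsto u(a+2wt)-\log\big|t+\sqrt{t^2-1}\big|,$$
with the branch for which the modulus is at least $1$. This function is upper semicontinuous and bounded above on $\mathbb C$. It is subharmonic (or identically $-\infty$) off $[-1,1]$, and nonpositive on $[-1,1]$. Hence it is nonpositive everywhere.

It is negative at one point, and so, by semicontinuity, at a point off $[-1,1]$. The strong maximum principle makes it negative everywhere off $[-1,1]$. Thus $\max_\Gamma u<\log2$. The same holds on a compact neighbourhood of $\Gamma$, and F4 gives (4). ∎

## Appendix B. Proof of Lemma 3

Put $\tilde p(t,c)=t^Kp_N(c/t)=\sum_mt^{K-m}p_{N,m}(c)$. Suppose $|\tilde p(t,c)|\le A$ for $|t|\le\eta$, with $\eta\in(0,1)$ fixed. Cauchy's estimate then gives
$$|p_{N,m}(c)|\le A\eta^{-2j}=Ae^{o(k)}.\tag{10}$$

If $c'\in B$ has centre $a'$, then $|\tilde p(t,c'+ta'+t^2\overline{c'})|\le\|p_N\|_E$ for $|t|=1$, and hence for $|t|\le1$.

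Let $E$ contain the ball of radius $2\rho$ about $a_0$, and fix $\epsilon\in(0,1)$. If $c\in B$ has centre $a$ and $|h|\le\epsilon\rho$, then $c'=(1-\epsilon)c+h$ has centre $a'=(1-\epsilon)a+\epsilon a_0$. For $|t|\le\eta(\epsilon)$, the real-linear equation
$$h+t^2\bar h=-ta'-t^2(1-\epsilon)\bar c$$
has a solution with $|h|\le\epsilon\rho$. Therefore $|\tilde p(t,(1-\epsilon)c)|\le k^C$ for these $t$. By (10), $|p_{N,m}(c)|\le(1-\epsilon)^{-m}e^{o(k)}$ uniformly on $B$. Since $\epsilon$ is arbitrary, the first claim follows.

Under (4), we have $|\tilde p(t,w+h+ta+t^2w)|\le e^{-\delta k}$ for $|h|\le\delta/2$ and $|t|=1/2$. The maximum principle extends this to $|t|\le1/2$. For $|c-w|\le\delta/4$ and small $t$, take $h=c-w-ta-t^2w$. Then (10) gives the second claim with $\delta_1=\delta/4$. ∎

## Appendix C. Proof of Lemma 4

**Part 1: A description of $B^\circ$.** Consider finite families of real affine functions $u_i\ge0$ on $E$ with $\sum u_i\equiv1$, together with complex numbers $|\gamma_i|\le1$. Let $\Xi$ be the set of all resulting vectors $2\sum\gamma_i\nabla u_i$. It is convex and balanced. We show that $B^\circ\subset\overline\Xi$. By the bipolar theorem, it suffices to find, for each $c\notin B$, some $\xi\in\Xi$ with $|\xi\cdot c|>1$.

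A point $a$ is a centre for $c$ exactly when $u(a)\ge2|\nabla u\cdot c|$ for every affine $u\ge0$ on $E$. For $c\notin B$ these constraints have no solution. Finitely many of them confine $a$ to a bounded set, so by compactness some finite subfamily has no solution.

Farkas' lemma then gives affine $u_i\ge0$ on $E$ whose sum is a constant less than $2\sum|\nabla u_i\cdot c|$. This constant is positive, since otherwise all $u_i$ would vanish identically. Normalize it to $1$, and choose $\gamma_i$ with $\gamma_i\nabla u_i\cdot c=|\nabla u_i\cdot c|$. This gives the required $\xi$.

**Part 2: Bounded polynomials with a given leading term.** For $\xi\in\Xi$, define polynomials $P_l$ by
$$\sum_{l\ge0}P_l(y)t^l=\Big(\sum_iu_i(y)\frac{1-\gamma_it}{1+\gamma_it}\Big)^{-1}=\Big(1-\sum_iu_i(y)\frac{2\gamma_it}{1+\gamma_it}\Big)^{-1}.$$
The last expression shows that $P_l$ equals $(\xi\cdot y)^l$ plus terms of degree less than $l$. For $y\in E$, the middle expression has positive real part on $|t|<1$ and equals $1$ at $t=0$. Carathéodory's coefficient inequality gives $\|P_l\|_E\le2$. By taking limits, polynomials with these two properties exist for every $\xi\in B^\circ$.

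**Part 3: Matching many leading terms.** Let $l=\lfloor(\log k)^{1/4}\rfloor$ and write $m=dl+l'$ with $0\le l'<l$. Put $D_l=(\xi\cdot y)^l-P_l$, so that $\deg D_l<l$ and $\|D_l\|_E\le C^l$. Expand
$$(\xi\cdot y)^m=(\xi\cdot y)^{l'}(P_l+D_l)^d=p+q,$$
where $p$ collects the terms with fewer than $2j$ factors $D_l$. Since $d=o(k)$ and $jl=o(k)$,
$$\|p\|_E\le C^l4^dC^{2jl}=e^{o(k)},\qquad\deg q\le m-2j\le k-j,\qquad\|q\|_E\le e^{O(k)}.$$
Insert this decomposition in (3) and divide by $\sqrt\tau$. The contribution of $p$ is at most $e^{o(k)}$ by Lemma 1(i). That of $q$ is negligible by Lemma 1(iii). ∎

## Appendix D. Proof of Lemma 5

Apply F5 with $\|\cdot\|_0=|\cdot|$ and $\|\cdot\|_1=\|\cdot\|_B$. Put $\varrho=1/\|w\|_\theta$, which satisfies the bound in (iii). Take nearly extremal functions for $\varrho w$ and, in the dual couple, for a norming functional of $\varrho w$. Montel's theorem gives holomorphic limits $\Phi,\Psi$ on $0<\Re s<1$ with
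$$\|\Phi(s)\|_{\Re s}\le1,\qquad\|\Psi(s)\|_{\Re s}^*\le1,\qquad\Phi(\theta)=\varrho w,\qquad\Phi(\theta)\cdot\Psi(\theta)=1 .$$
All these norms are invariant under conjugation. We may therefore replace $\Phi(s)$ by $\frac12(\Phi(s)+\overline{\Phi(\bar s)})$, and likewise $\Psi$. Both are then real on the real axis.

The maximum principle gives $\Phi\cdot\Psi\equiv1$. Also $|\Phi|,|\Psi|\le e^{b\Re s}$ by F5. Hence
$$|\Phi-\overline\Psi|^2=|\Phi|^2+|\Psi|^2-2\le2e^{2b\Re s}-2 .$$
So $\Im(\Phi+\Psi)$ and $\Re(\Phi-\Psi)$ tend to $0$ as $\Re s\to0$. By Schwarz reflection, $\Phi+\Psi$ and $\Phi-\Psi$ extend holomorphically across the imaginary axis. The resulting extension of $\Phi$ satisfies
$$\Phi(s)=\overline{\Psi(-\bar s)}\qquad(-1<\Re s<0).$$
The bounds in (i) and (ii) now follow from F5. Finally, $\Phi\cdot\Psi=1$ forces $|\Phi(0)|=1$. ∎

## Appendix E. Proof of Lemma 6

Put $L=6k$ and $\eta=N^{-0.4}$, and write $\widetilde O(\eta)$ for $O(k^C\eta)$. Let $\mathcal P$ be the space of real polynomials of degree at most $L$. Enlarge $Z$ to contain $E$.

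**Part 1: A good event.** The dimension of $\mathcal P$ is at most $k^C$. By F2, an $L^2(\omega)$-orthonormal basis is bounded by $k^C$ on $E$. By Hoeffding's inequality, the following hold outside an event of probability $k^C\exp(-N^{0.2}/C)$:

- the first and second sample moments are within $\eta$ of their means;
- the empirical Gram matrix of this basis, with weight $e^{-|z|^2}$, is $\mathbf I+\widetilde O(\eta)$;
- the range condition of Section 2.3 holds.

The empirical kernel is then $e^{-|\mathbf D(z-y)|^2/2}$ with $\mathbf D=\mathbf I+O(\eta)$. Let $\hat\nu$ be the empirical measure and put
$$d\hat\omega=e^{-|\mathbf Dz|^2}d\hat\nu,\qquad\|u\|_{\mathbf D}=\|u\circ\mathbf D^{-1}\|,\qquad\widehat F=(fe^{\mathbf Dz\cdot\mathbf Dz/2})_{\le L},\qquad\hat\tau=\lambda/N .$$
Composition with $\mathbf D$ acts on degree $m$ as an $m$-th tensor power. So, uniformly for $u\in\mathcal P$,
$$\|u\|_{\mathbf D}=(1+\widetilde O(\eta))\|u\|,\qquad\|u\|_{\hat\omega}=(1+\widetilde O(\eta))\|u\|_\omega,\qquad\|\widehat F-F_{\le L}\|=\widetilde O(\eta).\tag{11}$$

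Since $0\le\hat e\le\|\mathbf X\|_F^2/(nN)$, the parameter $\hat\tau$ is of order $1/N$. For each coordinate target, use the corresponding $\widehat F$ as a competitor in the empirical problem. This gives $\hat e\le k^C/N$. Therefore $\hat\tau=(1+O(\eta))\tau$.

**Part 2: Truncation.** In both the empirical and the population problem, restrict the Fock space to $\mathcal P$ and truncate the target at degree $L$. On $Z$, this changes the kernel by at most $C^L/L!=N^{-6+o(1)}$ and the target by at most $N^{-3+o(1)}$.

A ridge prediction has the form $\langle\mathcal K(x,\cdot),(\mathsf L+\tau)^{-1}f\rangle_{L^2}$, where $\mathsf L\ge0$ is the integral operator of the kernel. By the resolvent identity, truncation changes each prediction by at most
$$C\tau^{-2}N^{-6+o(1)}+C\tau^{-1}N^{-3+o(1)}=N^{-2+o(1)} .$$

**Part 3: Comparison of the truncated problems.** On $\mathcal P$ define the inner products
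$$\Lambda(u,u')=\langle u,u'\rangle_\omega+\tau\langle u,u'\rangle,\qquad\widehat\Lambda(u,u')=\langle u,u'\rangle_{\hat\omega}+\hat\tau\langle u,u'\rangle_{\mathbf D}.$$
The residuals $\rho,\hat\rho\in\mathcal P$ of the truncated problems satisfy
$$\Lambda(\rho,u)=\tau\langle F_{\le L},u\rangle,\qquad\widehat\Lambda(\hat\rho,u)=\hat\tau\langle\widehat F,u\rangle_{\mathbf D}\qquad(u\in\mathcal P).$$
Since $\sqrt\tau\|u\|\le\|u\|_\Lambda$, the first equation gives $\|\rho\|_\Lambda\le\sqrt\tau k^C$. Subtracting the equations and using (11) gives
$$|\widehat\Lambda(\hat\rho-\rho,u)|\le\widetilde O(\eta)\sqrt\tau\,\|u\|_\Lambda .$$
Take $u=\hat\rho-\rho$. Then $\|\hat\rho-\rho\|_\omega\le N^{-0.9+o(1)}$.

By F1 and F2, on $Z$ we have $|\hat\rho-\rho|\le N^{-0.9+o(1)}$ and $|\rho|\le N^{-0.5+o(1)}$. The factors $e^{-|\mathbf Dz|^2/2}$ and $e^{-|z|^2/2}$ differ by $O(\eta)$ there. Together with Part 2, this proves the lemma. ∎
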